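# On the Speedup of Distributed Convex Optimization with a Stochastic Dual Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ agents minimizes an average of strongly convex functions on $\mathbb R^n$. Each agent may draw at most $r$ stochastic gradients of the conjugate of its own function. The noise covariance is at most $\sigma^2I/n$, where $\sigma$ does not exceed the scale of the problem. Primal stochastic methods gain a factor $m$ from the size of the network. We prove that with the dual oracle the worst-case gain is at most of order
$$s=1+\min\{r,\ln m\}/n,$$
for every algorithm, even with unlimited communication. When $r$ is large enough for the noise to dominate, we attain this gain for all $m$ and $n$ on smooth problems, up to a constant depending on the condition number. On non-smooth problems we attain it up to an absolute constant if $s=O(1)$ or $s\ge C\ln (2r)$, and up to a logarithmic factor in between. We also show that, in the worst case, the gain is at most logarithmic for accurate Wasserstein barycenters computed from samples.

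## I. Introduction

Duality is a standard route to decentralized algorithms. It gives methods with optimal communication complexity [2], and it suits problems such as Wasserstein barycenters [3], where the conjugate of a local function is much easier to sample than the function itself.

A main reason to distribute a stochastic problem is to share the sampling. With a primal stochastic oracle, $m$ agents each need $m$ times fewer samples than a single agent, once the noise dominates [5], [6]. It is natural to ask how much of this speedup survives with a dual oracle.

The problem we study is
$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad m\ge2, \tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex. Agent $i$ observes only stochastic gradients of $\varphi_i(y)=\max_x\{\langle y,x\rangle-f_i(x)\}$.

Dvinskikh, Gorbunov, Gasnikov, Dvurechensky and Uribe [1] gave an accelerated method for this model; see also [4]. In the normalization (1), its leading cost is $\widetilde O(\chi\sigma^2M^2/\varepsilon^2)$ oracle calls per agent. Here $\varepsilon$ is the accuracy, $M$ bounds the gradients, and $\chi$ is the condition number of the graph. This cost does not decrease with $m$.

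In this paper we show that the effect of $m$ is governed by the quantities
$$s=1+\frac{\min\{r,\ln m\}}{n},\qquad \rho=\frac{\sigma}{\sqrt{rs}}, \tag{2}$$
where $r$ is the number of calls per agent. Thus $rs$ plays the role that $rm$ plays for primal methods.

Under the assumptions of Section II, the optimal distance to the solution on smooth problems is of order $\rho$, for all $m$ and $n$. The upper bound has a constant depending on the condition number, and the lower bound needs that number to exceed an absolute constant. On non-smooth problems the optimal objective error is of order $M\rho$, except that our bounds differ by a factor $O(\sqrt{\ln r})$ when $1\ll s\ll\ln r$. Three consequences follow.

- There is no speedup beyond a constant factor unless $m$ is exponential in $n$. In this range the factor $\sigma^2M^2/\varepsilon^2$ of [1] cannot be improved.
- If $n\ge r$, there is no such speedup for any number of agents.
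- In fixed dimension, a large enough network changes the rate from $1/\sqrt r$ to $1/r$. For small $\varepsilon$, the non-smooth cost per agent falls to order $\sqrt n\,\sigma M/\varepsilon$, and no further.

The closest earlier results concern a population of coins, each tossed $r$ times. The distribution of their biases can be learned at rate $1/r$ or $1/\sqrt{r\ln m}$, depending on the regime [11], [12]. One-dimensional barycenters under sparse sampling are studied in [18], [19]. These are incidental-parameter problems in the sense of [10]. Our setting has arbitrary dimension, an unknown noise law, and an unknown convex function at each agent. A lower bound for the related compositional problem, valid for a prescribed family of update rules, appears in [7].

We bound the load of the busiest agent, which governs the parallel sampling time. Multilevel schemes with unequal loads address total cost instead [8], [9].

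Several of our tools are known. Lower bounds by moment matching go back to [13], and our priors are modeled on dual polynomials and their compositions [14]. The algorithms combine deconvolution kernels [15], the median of means [16], signed weights as used in error cancellation [17], and a change of variables of Kac–Rice type.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The minimizer and minimum of $f$ are $x^*$ and $f^*$. The variation of a signed measure $\nu$ is $|\nu|$, and $\mathrm{TV}$ is total variation distance. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between formulas.

## II. Speedup of dual distributed approaches

A call by agent $i$ at $y$ returns $x_i(y,\xi)$, where $\xi$ is a fresh independent sample and
$$\mathbb E\,x_i(y,\xi)=\nabla\varphi_i(y),\qquad \operatorname{Cov}x_i(y,\xi)\preceq\frac{\sigma^2}{n}I. \tag{3}$$
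Our upper bounds need no tail assumption. Our hard instances satisfy both (3) and the light-tail condition used in [1]:
$$\mathbb E\exp\big(\|x_i(y,\xi)-\nabla\varphi_i(y)\|^2/\sigma^2\big)\le e. \tag{4}$$

We consider two classes of $\mu$-strongly convex functions, with known parameters.

- **Non-smooth class.** Every $g\in\partial f_i(x)$ satisfies $\|g\|\le M+\mu\|x\|$. We put $R=M/\mu$. This covers convex $M$-Lipschitz losses with the regularizer $\frac\mu2\|x\|^2$.
- **Smooth class.** Each $f_i$ is $L$-smooth and $\|\nabla f_i(0)\|\le LR$. We put $\kappa=L/\mu$.

An algorithm has *budget* $r$ if every agent makes at most $r$ calls. It may be adaptive and randomized, and it outputs a point $\hat x$. Multiplying $r$ by a constant changes $\rho$ by at most a constant factor.

Our algorithms communicate only through *averagings*, in which all agents learn the mean of one vector per agent. On a connected graph, an averaging over a spanning tree takes at most twice the diameter in rounds.

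### A. Lower Bound for the Stochastic Dual Oracle

**Theorem 1.** *Let $\sigma\le R$, $n,r\ge1$ and $m\ge2$. For every algorithm with budget $r$, even with unlimited communication, the following hold.*

*(a) On some instance of the non-smooth class, $f(\hat x)-f^*\ge cM\rho$ with probability at least $1/3$.*

*(b) If $\kappa\ge12000$, then on some instance of the smooth class, $f(\hat x)-f^*\ge cL\rho^2$ and $\|\hat x-x^*\|\ge c\rho$ with probability at least $1/3$.*

*The oracles of these instances satisfy (3) and (4).*

The hard instances use translates of one known function, and only the translations are hidden. The proof rests on two lemmas. The first hides a bit from all polynomials of degree $b$.

**Lemma 2.** *Let $b\ge1$ be an integer, $A>0$, $\eta\in(0,1)$ and $t=\eta A/(10b)$. There are probability measures $\nu_0,\nu_1$ on $[-A,A]$ with equal moments up to order $b$ such that*
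$$\int\big||a|-jt\big|\,d\nu_j(a)\le\eta t,\qquad j=0,1.$$

For $\varsigma>0$ and $a\in\mathbb R^n$ with $\|a\|_\infty\le\varsigma/n$, define a distribution on $2n$ points by
$$Q_a(\pm\varsigma e_j)=\frac1{2n}\Big(1\pm\frac{na_j}{\varsigma}\Big).$$
It has mean $a$ and covariance at most $\varsigma^2I/n$.

**Lemma 3.** *Let $\pi_0,\pi_1$ be probability measures on $[-A,A]^n$ with equal moments up to total degree $k$, and let $\alpha=nA/\varsigma\le1$. Then*
$$\mathrm{TV}\Big(\int Q_a^{\otimes N}d\pi_0,\int Q_a^{\otimes N}d\pi_1\Big)^2\le\sum_{l>k}\binom Nl\alpha^{2l}.$$
*The sum is zero if $k\ge N$, and at most $4^{-k}$ if $N\alpha^2\le k/(4e)$.*

We place the bits of a random codeword in the coordinates of the translation. This raises the number of matched moments from $b$ to order $nb$, while a convex function still distinguishes the code from a distant coset. It is the source of the ratio $(\ln m)/n$ in (2).

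### B. Dual Approach with Noise Cancellation

For the upper bounds we assume
$$\sigma\le R\le\sigma r^{3/2}. \tag{5}$$
The second inequality says that the budget is large enough for the noise to dominate the error.

**Theorem 4.** *Assume (3) and (5). For the smooth class and all $m,n$, there is an algorithm with budget $C_\kappa r$ that uses $O(\kappa\ln(2r))$ averagings and satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le C_\kappa\rho^2.$$
*Here $C_\kappa$ depends only on $\kappa$.*

**Theorem 5.** *Assume (3) and (5). For the non-smooth class, there is an algorithm with budget $7r$ and $\mathbb Ef(\hat x)-f^*\le C\varepsilon$ in each of the following cases:*

*(a) $\varepsilon=M\sigma/\sqrt r$, for all $m,n$;*

*(b) $\varepsilon=M\rho$, provided $\min\{r,\ln m\}\ge C_1n\ln(2r)$ for a sufficiently large absolute constant $C_1$.*

*It uses $O\big(\sqrt{M^2/(\mu\varepsilon)}\,\ln(2r)\big)$ averagings.*

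Part (a) is the method of [1], run with exact averaging and analyzed in expectation. The other two algorithms rest on the following construction.

For integers $1\le k\le r$, put
$$\rho_{r,k}=\sigma\sqrt{\frac n{rk}},\qquad \omega_0=\frac{\sqrt{rk}}{25\sigma},\qquad K(u)=\prod_{j=1}^n\frac{3\omega_0}{8\pi}\Big(\frac{\sin(\omega_0u_j/4)}{\omega_0u_j/4}\Big)^4 .$$
The kernel $K$ is an even probability density with $\int\|u\|^2K(u)\,du=12n/\omega_0^2=7500\rho_{r,k}^2$. Its characteristic function $\widehat K$ vanishes outside $[-\omega_0,\omega_0]^n$.

An agent with $r$ samples locates their mean $a$ only to accuracy $\sigma/\sqrt r$. It can nevertheless estimate the narrower bump $K(\cdot-a)$ with very small bias. The variance is large, and the network averages it away.

> **Algorithm 1: Kernel Estimate**
>
> **Input:** a sampler of a random vector $X$, a noise level $\sigma$, integers $1\le k\le r$.
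>
> 1. Form independent batch means $\bar X_1,\dots,\bar X_{3k}$, each of $\lceil r/k\rceil$ samples.
> 2. Let $\theta(\omega)$ be the median of $\langle\omega,\bar X_l\rangle$ over $k\le l\le3k$, and set
> $$E(\omega)=e^{\mathrm i\theta(\omega)}\sum_{j=0}^{k-1}\frac{\mathrm i^j}{j!}\prod_{l=1}^{j}\big(\langle\omega,\bar X_l\rangle-\theta(\omega)\big).$$
>
> **Output:** the function $\widetilde K(u)=\operatorname{Re}\,(2\pi)^{-n}\int\widehat K(\omega)e^{-\mathrm i\langle\omega,u\rangle}E(\omega)\,d\omega$.

In the next two lemmas, $X$ has mean $a$ and covariance at most $\sigma^2I/n$.

**Lemma 6.** *Algorithm 1 uses at most $6r$ samples. For $\omega\in[-\omega_0,\omega_0]^n$,*
$$|\mathbb EE(\omega)-e^{\mathrm i\langle\omega,a\rangle}|\le e^{-k},\qquad\|E(\omega)\|_{L^2}\le e^k.$$
*Consequently, $|\mathbb E\widetilde K(u)-K(u-a)|\le\omega_0^ne^{-k}$ and $\|\widetilde K(u)\|_{L^2}\le\omega_0^ne^k$ for every $u$.*

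**Lemma 7.** *Let $10n\le k\le r$. From $7r$ samples one can produce a point $\hat a$ and a real weight $w$ such that the signed measure $\nu=\mathbb E[w\,\delta_{\hat a}]$ satisfies*
$$\nu(\mathbb R^n)=1,\qquad|\nu|(\mathbb R^n)\le1+\frac{Cn}k,\qquad\int\|u-a\|\,d|\nu|(u)\le C\rho_{r,k}.$$
*Moreover, $\|w\|_{L^2}\le e^{3k}$ and $\|w(\hat a-a)\|_{L^2}\le e^{3k}\rho_{r,k}$.*

On smooth problems we run gradient descent with these weighted estimates. On non-smooth problems the weights would multiply over too many steps. We use instead the identity
$$\nabla(\psi^**K)(x)=\int y\,K\big(x-\nabla\psi(y)\big)\det\nabla^2\psi(y)\,dy, \tag{6}$$
where $\psi$ is strongly convex and twice continuously differentiable, and $\psi^*$ is its conjugate. It follows by substituting $a=\nabla\psi(y)$ in $\int\nabla\psi^*(a)K(x-a)\,da$. The integrand depends on $\psi$ only near $y$, so an agent can spend its whole budget near one random point.

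> **Algorithm 2: Dual Algorithm for Large Networks** (in units where $M=\mu=1$)
>
> **Input:** $k=\lfloor\min\{r,\ln m\}/4\rfloor$, $\tau=\rho_{r,k}$, $h=\tau/\sqrt n$, $Y=\tau^{-3}$. Every call uses a fresh $Z\sim\mathcal N(0,I)$.
>
> 1. Each agent $i$ draws $y_i$ uniformly from $[-Y,Y]^n$.
> 2. It obtains $\widetilde K_i$ from Algorithm 1, with noise level $2\sigma$ and $X=x_i(y_i+hZ,\xi)+\tau y_i$.
> 3. With $n$ further calls, it forms the columns $h^{-1}Z_j\,x_i(y_i+hZ,\xi)+\tau e_j$, $j=1,\dots,n$, and their determinant $J_i$.
> 4. It sets $G_i(x)=(2Y)^nJ_i\widetilde K_i(x)\,y_i$.
> 5. The network runs the accelerated projected gradient method of Lemma 9 on the unit ball, starting at $0$, with parameters $\mu'=1/2$, $L'=1/\tau$ and gradient estimate $G=\frac1m\sum_iG_i$.
>
> **Output:** the iterate after $\lceil C\tau^{-1/2}\ln(2/\tau)\rceil$ steps.

These algorithms establish oracle complexity. They evaluate $n$-dimensional integrals, and we make no claim of arithmetic efficiency.

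### C. Example: Wasserstein Barycenters from Samples

Let $q_1,\dots,q_m$ be distributions on $n$ points, and let $\mathcal W$ be the optimal transport cost for a ground cost with values in $[0,1]$. A barycenter minimizes $\frac1m\sum_i\mathcal W(p,q_i)$ over the simplex.

The dual oracle used in [1], [3] is computed from one point drawn from $q_i$. With $r$ points per agent, the barycenter of the empirical distributions has expected error at most $\sqrt{n/r}$. Additional agents can improve on this only slightly.

**Proposition 8.** *Let $n\ge2$, let $m$ be a multiple of $3$, and let the cost be $1$ between distinct points and $0$ otherwise. Consider any algorithm that accesses each $q_i$ only through $r$ independent samples. On some instance, with probability at least $1/3$, its objective error is at least*
$$c\,\min\Big\{\frac1{\ln(mn)},\ \sqrt{\frac{n}{r\ln(mn)}}\Big\}.$$

Thus accuracy $\varepsilon<c/\ln(mn)$ requires $\Omega\big(n/(\varepsilon^2\ln(mn))\big)$ samples per agent. Entropic regularization with parameter $\mu$ changes the objective by at most $2\mu\ln n$. The conclusion therefore persists, with other constants, when $\mu\le\varepsilon/\ln n$.

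## III. Conclusion

With a stochastic dual oracle, the linear speedup of primal methods is replaced in the worst case by $1+\min\{r,\ln m\}/n$. In the noise-dominated regime, this is sharp for all $m$ and $n$ on smooth problems with a fixed, sufficiently large condition number.

Two questions remain open. On non-smooth problems, a logarithmic gap remains when $1\ll s\ll\ln r$. Also, our methods with speedup use the directional variance bound (3). If only the total variance is bounded by $\sigma^2$, Theorems 1 and 5(a) still hold, but we do not determine the sharp dependence on $n$ for large $s$.

## IV. Appendix

### A. Auxiliary results

We use two classical inequalities.

- *Bernstein's inequality.* A polynomial $g$ of degree at most $b$ satisfies $|g'(a)|\le b\max_{[-A,A]}|g|/\sqrt{A^2-a^2}$ for $|a|<A$.
- *Vector Hoeffding inequality* [21]. The mean $\zeta$ of $D$ independent centered vectors of norm at most $B$ satisfies $\mathbb P(\|\zeta\|>u)\le2\exp(-Du^2/(2B^2))$.

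**Lemma 9** (consequence of Proposition 4 in [20]). *Let $F$ be $\mu'$-strongly convex and $L'$-smooth, with minimum $F^*$ on a closed convex set containing $x^0$. Run the projected gradient method from $x^0$ with step $1/L'$ and Nesterov momentum $\frac{1-\sqrt{\mu'/L'}}{1+\sqrt{\mu'/L'}}$. If all gradient errors have norm at most $\delta$, then*
$$F(x^N)-F^*\le4\big(1-\sqrt{\mu'/L'}\big)^N\big(F(x^0)-F^*\big)+16L'\delta^2/\mu'^2 .$$

**Lemma 10** (from the appendix of [1]). *Let $\psi$ be convex and $L'$-smooth on a Euclidean space. Start from $y^0=\zeta^0=0$, $A_0=0$, and iterate*
$$A_j=A_{j-1}+\alpha_j=2L'\alpha_j^2,\qquad\lambda^j=\frac{\alpha_j\zeta^{j-1}+A_{j-1}y^{j-1}}{A_j},$$
$$\zeta^j=\zeta^{j-1}-\alpha_jg^j,\qquad y^j=\frac{\alpha_j\zeta^j+A_{j-1}y^{j-1}}{A_j},$$
*where $\alpha_j>0$ and $g^j=\nabla\psi(\lambda^j)+\eta^j$. Then $A_N$ is of order $N^2/L'$, and for every $\lambda$,*
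$$A_N\psi(y^N)\le\frac{\|\lambda\|^2}2+\sum_{j=1}^N\Big[\alpha_j\big(\psi(\lambda^j)+\langle g^j,\lambda-\lambda^j\rangle\big)+A_{j-1}\langle\eta^j,y^{j-1}-\lambda^j\rangle+\alpha_j^2\|\eta^j\|^2\Big].$$

**Lemma 11** (Gilbert–Varshamov). *For every $d\ge1$ there are nonempty sets $\mathcal C_0,\mathcal C_1\subset\{0,1\}^d$ at Hamming distance greater than $d/10$ such that any set of at most $d/10$ bits of a uniform element of either set is uniformly distributed.*

*Proof.* A Hamming ball of radius $d/10$ has size $V\le2^{0.47d}$. Take a maximal linear code whose nonzero words have weight greater than $d/10$. By maximality, the balls around its words cover the cube, so it has at least $2^d/V$ words.

Let $\mathcal C_1$ be its dual. Then $|\mathcal C_1|V\le V^2<2^d$, so some coset $\mathcal C_0$ is at distance greater than $d/10$ from $\mathcal C_1$. No nontrivial parity of at most $d/10$ bits is constant on $\mathcal C_1$, which gives uniformity. ∎

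### B. Proof of Theorem 1

*Proof of Lemma 2.* Rescale so that $t=1$. Then $A=2b\ell$ with $\ell=5/\eta$.

Let $p$ be a polynomial of degree at most $b$ with $|p(a)|\le\ell+|a|$ on $[-A,A]$. Put $g(a)=(p(a)-p(0))/a$ and $\Gamma=\max_{[-A,A]}|g|$. For $\ell\le|a|\le A$ we have $|g(a)|\le3$. For $|a|\le\ell$, Bernstein's inequality gives $|g'(a)|\le\Gamma/(\sqrt3\,\ell)$.

Hence $\Gamma\le3+\Gamma/\sqrt3$, and so $|g'|\le5/\ell=\eta$ on $[-\ell,\ell]$. Therefore
$$T(p):=\frac{p(1)+p(-1)}2-p(0)=\frac{g(1)-g(-1)}2$$
satisfies $|T(p)|\le\eta$.

By the Hahn–Banach and Riesz theorems, $T$ is represented on polynomials of degree at most $b$ by a signed measure $w=w_+-w_-$ on $[-A,A]$ with $\int(\ell+|a|)\,d|w|\le\eta$. Since $T(1)=0$, the measures $w_+$ and $w_-$ have the same mass $z$. Set
$$\nu_0=\frac{\delta_0+w_+}{1+z},\qquad\nu_1=\frac{\frac12\delta_1+\frac12\delta_{-1}+w_-}{1+z}.$$
Their moments agree up to order $b$, and $\int||a|-j|\,d\nu_j\le\int(1+|a|)\,d|w|\le\eta$. ∎

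*Proof of Lemma 3.* Write $dQ_a/dQ_0=1+u_a$. The function $u_a$ is linear in $a$, centered under $Q_0$, and bounded by $\alpha$. The density of $Q_a^{\otimes N}$ is
$$\sum_{S\subset\{1,\dots,N\}}\ \prod_{l\in S}u_a(X_l).$$
Terms with $|S|\le k$ have the same integral under $\pi_0$ and $\pi_1$. For each $a$ the remaining terms are orthogonal in $L^2(Q_0^{\otimes N})$, so their sum has squared norm at most $\sum_{l>k}\binom Nl\alpha^{2l}$.

The triangle inequality and $\mathrm{TV}=\frac12\|\cdot\|_{L^1}$ give the first claim. The last claim follows from $\binom Nl\le(eN/l)^l$. ∎

We now prove the theorem.

**Parameters.** Put $\eta=10^{-4}$ and
$$D=\lceil n/r\rceil,\qquad N=2rD,\qquad\varsigma=\sigma\sqrt D/5,$$
$$k=\min\{N,\ n+\lceil\log_2(10m)\rceil\},\qquad A=\frac\varsigma n\sqrt{\frac k{4eN}}=\frac{\sigma}{5n}\sqrt{\frac{k}{8er}}.$$
Since $2n\le N\le2(r+n)$, we have $n\le k\le Cns$ and $\sqrt nA\le\sigma/10$.

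**Priors.** Let $H$ be a uniform random bit. Suppose first that $n\ge3$. Put $d=\lfloor(n-1)/2\rfloor\ge n/4$ and $b=\lceil10k/d\rceil\le41k/n$. Take $t,\nu_0,\nu_1$ from Lemma 2, and $\mathcal C_0,\mathcal C_1$ from Lemma 11.

For a word $\gamma\in\{0,1\}^d$, let $z(\gamma)=(\gamma,\mathbf 1-\gamma)\in\{0,1\}^{2d}$. To draw $a\sim\pi_H$, choose $\gamma$ uniformly from $\mathcal C_H$. Then draw $a_j\sim\nu_{z_j(\gamma)}$ independently for $j\le2d$, and set the other coordinates to zero.

A monomial of degree at most $k$ has at most $d/10$ exponents larger than $b$. Its conditional expectation given $\gamma$ therefore depends on at most $d/10$ bits. So $\pi_0$ and $\pi_1$ have equal moments up to degree $k$.

Define
$$\mathsf N(x)=\frac1{\sqrt d}\max_{\gamma\in\mathcal C_1}\sum_{j\le2d}z_j(\gamma)|x_j|,\qquad h(x)=\max\{\mathsf N(x),|x_n|\}-\frac{x_n}2,\qquad v=t\sqrt d.$$
The seminorm $\mathsf N$ is $1$-Lipschitz. Call $\mathsf N(tz(\gamma))$ the *ideal value* of $a$. It equals $v$ if $H=1$, and is at most $0.9v$ if $H=0$. By Lemma 2, its expected distance from $\mathsf N(a)$ is at most $2\eta v$.

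If $n\le2$, take instead $b=k$, $a=a_ne_n$ with $a_n\sim\nu_H$, $\mathsf N(a)=|a_n|$, $h(x)=|x_n|-x_n/2$, $v=t$, and ideal value $Ht$. The same properties hold.

In both cases $h$ is convex and $3/2$-Lipschitz, and
$$c\rho\le v\le\sigma/100.$$

**Instance.** Let $p=\lfloor m/2\rfloor$ and draw $a^1,\dots,a^p$ independently from $\pi_H$. Put $\lambda=M/2$ and $\Phi(x)=\frac\mu2\|x\|^2+\lambda h(x)$. The $j$-th pair of agents holds $\Phi(x-a^j)$ and $\Phi(x+a^j)$. An unpaired agent holds $\frac\mu2\|x\|^2$ and has an exact oracle.

All subgradients have norm at most $\mu\|x\|+\mu\sigma/10+3M/4$, so the instance is in the non-smooth class.

The conjugate of $\Phi(\cdot-a)$ has gradient $\nabla\Phi^*(y)+a$. Its oracle returns $\nabla\Phi^*(y)+\xi$, where $\xi$ is the mean of $D$ independent draws from $Q_a$. Condition (3) holds. The vector Hoeffding inequality with $B=2\varsigma$ gives $\mathbb P(\|\xi-a\|^2>u\sigma^2)\le2e^{-25u/8}$, which implies (4).

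**The bit is hidden.** The distribution $Q_{-a}$ is the reflection of $Q_a$. Everything that pair $j$ observes can thus be simulated from $N$ draws from $Q_{a^j}$, whatever the query points are.

By Lemma 3, the laws of all these draws under $H=0$ and $H=1$ either coincide or are at distance at most $p2^{-k}\le1/20$. Hence every test for $H$ errs with probability at least $0.475$.

**A good solution reveals the bit.** Put $\lambda'=2p\lambda/m\ge2\lambda/3$ and
$$\phi(u)=\frac\mu2u^2+\frac{\lambda'}p\sum_{j=1}^p\Big(\max\{\mathsf N(a^j),|u|\}-\frac u2\Big).$$
The triangle inequality gives
$$\tfrac12\big(h(x-a)+h(x+a)\big)\ge\max\{\mathsf N(a),|x_n|\}-x_n/2,$$
with equality on the last coordinate axis. Consequently $f(\hat x)-f^*\ge\phi(\hat x_n)-\min\phi$.

Let $\phi_0$ be $\phi$ with each $\mathsf N(a^j)$ replaced by its ideal value. By Markov's inequality, $\sup|\phi-\phi_0|\le20\eta\lambda'v$ with probability at least $0.9$.

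We have $\mu v\le\lambda'/4$. Thus, if $H=1$, the slope of $\phi_0$ is at most $-\lambda'/4$ to the left of $v$. If $H=0$, it is at least $\lambda'/2$ to the right of $0.9v$. Whenever the test $\mathbf 1\{\hat x_n>0.95v\}$ errs, it follows that $\phi_0(\hat x_n)-\min\phi_0\ge\lambda'v/80$.

With probability at least $0.375$, therefore,
$$f(\hat x)-f^*\ge\lambda'v\,(1/80-40\eta)\ge\lambda v/200 .$$
The same probability bound holds for some fixed instance. This proves (a).

**Smooth class.** Replace $h$ by its Moreau envelope with parameter $v/1000$, and take $\lambda=Lv/2000$. The envelope is $(1000/v)$-smooth and $3/2$-Lipschitz, and it lies below $h$ by at most $9v/8000$.

The local functions are now $L$-smooth, with $\|\nabla f_i(0)\|\le L\sigma\le LR$. The condition $\mu v\le\lambda'/4$ follows from $\kappa\ge12000$. The preceding argument gives
$$f(\hat x)-f^*\ge\lambda v\,(1/200-9/8000)\ge cL\rho^2.$$
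Finally, $f(\hat x)-f^*\le\frac L2\|\hat x-x^*\|^2$, which proves (b). ∎

### C. Proof of Theorem 4

*Proof of Lemma 6.* The number of samples is $3k\lceil r/k\rceil\le6r$. Each $\langle\omega,\bar X_l\rangle$ has variance at most $\omega_0^2\sigma^2k/r=\beta^2$, where $\beta=k/25$.

Put $\Delta=\langle\omega,a\rangle-\theta(\omega)$. If $|\Delta|>2u\beta$, then at least $k+1$ of the $2k+1$ values defining the median deviate by more than $2u\beta$. Chebyshev's inequality and a union bound give
$$\mathbb P(|\Delta|>2u\beta)\le u^{-2k-2}.$$
Integrating, $\mathbb E|\Delta|^{2k}\le(k+1)(2\beta)^{2k}$. Hence $\|\Delta\|_{L^{2k}}\le3\beta$.

Given $\theta=\theta(\omega)$, the factors $\langle\omega,\bar X_l\rangle-\theta$ with $l<k$ are independent with mean $\Delta$. So
$$\mathbb E[E(\omega)\mid\theta]=e^{\mathrm i\theta}\sum_{j<k}\frac{(\mathrm i\Delta)^j}{j!}.$$
By Taylor's formula, the bias is at most $\mathbb E|\Delta|^k/k!\le(3e\beta/k)^k\le e^{-k}$.

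The product of $j$ factors has second moment at most $\mathbb E(\Delta^2+\beta^2)^j\le(4\beta)^{2j}$. Thus $\|E(\omega)\|_{L^2}\le e^{4\beta}\le e^k$. The claims about $\widetilde K$ follow from Fourier inversion and $(2\pi)^{-n}\int|\widehat K|\le\omega_0^n$. ∎

*Proof of Lemma 7.* Write $\gamma=k/n\ge10$ and $\varrho=\rho_{r,k}$. Let $\bar a$ be the mean of $r$ further samples, so that $\mathbb E\|\bar a-a\|^2\le\gamma\varrho^2$. Let $B$ be the ball of radius $\gamma^2\varrho$ around $\bar a$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so
$$\omega_0^n\operatorname{vol}B\le\gamma^{2n}\le e^{k/2}.$$

Define a random signed measure of total mass one:
$$\hat\nu=\widetilde K(u)\mathbf 1_B(u)\,du+\Big(1-\int_B\widetilde K\Big)\delta_{\bar a}.$$
Draw $\hat a$ from the normalized variation of $\hat\nu$. Let $w$ be $|\hat\nu|(\mathbb R^n)$ times the sign of $\hat\nu$ at $\hat a$. Then $\nu=\mathbb E\hat\nu$ has mass one.

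Put $p=\int_{B^c}K(u-a)\,du$. Chebyshev's inequality gives $\mathbb Ep^2\le\mathbb Ep\le C\gamma^{-3}$. Since $\widetilde K$ is independent of $\bar a$, Lemma 6 yields
$$\big|\mathbb E[\hat\nu\mid\bar a]\big|\le K(u-a)\,du+\omega_0^ne^{-k}\mathbf 1_B(u)\,du+(p+e^{-k/2})\,\delta_{\bar a}.$$
The expected mass of the right side is at most $1+C/\gamma$. Its expected first moment about $a$ is at most
$$C\varrho+e^{-k/2}(\gamma^2+2\sqrt\gamma)\varrho+\|p\|_{L^2}\sqrt\gamma\,\varrho\le C\varrho.$$

Finally, $|w|\le1+2\int_B|\widetilde K|$. Given $\bar a$, the $L^2$ norm of $w$ is therefore at most $1+2e^{3k/2}\le e^{2k}$. Together with $\|\hat a-a\|\le\gamma^2\varrho+\|\bar a-a\|$, this gives the last two bounds. ∎

We turn to the theorem. In this proof $C$ may depend on $\kappa$. Divide the functions by $\mu$ and assume, without loss of generality, that $\kappa\ge2$. Put $q=1-1/\kappa$ and $\vartheta=\sqrt q$. The maps
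$$y\mapsto y-\nabla\varphi_i(y)+x,\qquad x\mapsto x-\nabla f(x)/\kappa$$
are $q$-contractions, with fixed points $\nabla f_i(x)$ and $x^*$. We number iterations backwards, so that the last one has index $0$.

**Step 1: a coarse solution.** Start from $y_i=0$. For $j=\lceil2\kappa\ln(2r)\rceil,\dots,0$, let $\tilde x_i$ be the mean of $\lceil\vartheta^jr\rceil$ answers at $y_i$, and update
$$y_i\leftarrow y_i-\tilde x_i+\frac1m\sum_l\tilde x_l.$$
Without noise, this is a $q$-contraction on $\{\sum_iy_i=0\}$ in the root-mean-square norm. Its fixed point is $y_i^*=\nabla f_i(x^*)$, and $\|y_i^*\|\le CR$. By (5), the final points $y_i^0$ satisfy
$$\Big(\frac1m\sum_i\mathbb E\|y_i^0-y_i^*\|^2\Big)^{1/2}\le\frac{CR}{r^2}+\sum_j\frac{q^j\sigma}{\sqrt{\vartheta^jr}}\le\frac{C\sigma}{\sqrt r}. \tag{7}$$

Let $x^0$ be the network average of $r$ fresh answers at each $y_i^0$. Since $\nabla\varphi_i(y_i^*)=x^*$, we also have $\|x^0-x^*\|_{L^2}\le C\sigma/\sqrt r$.

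**A schedule.** For $10n\le k\le r$, let $J$ be the largest integer with $\vartheta^Jk\ge10n$. For $0\le j\le J$ put $r_j=\lceil\vartheta^jr\rceil$ and $k_j=\lceil\vartheta^jk\rceil$. Then
$$\sum_jr_j\le Cr,\quad\sum_jk_j\le Ck,\quad\sum_j\frac n{k_j}\le C,\quad\rho_{r_j,k_j}\le\vartheta^{-j}\rho_{r,k},\quad q^{J+1}\le\frac{10n}k.$$
Suppose that nonnegative numbers $e_{J+1},\dots,e_0$ satisfy
$$e_j\le q\,(1+Cn/k_j)\,e_{j+1}+C\vartheta^{-j}\rho_{r,k}. \tag{8}$$
Unrolling, and using $\sum_jq^j\vartheta^{-j}\le C$, gives
$$e_0\le C\big(\rho_{r,k}+e_{J+1}\,n/k\big). \tag{9}$$

**Step 2: a primal gradient with small bias.** Fix $x$ and $y_i^0$. Put $g=\nabla f_i(x)$ and $d_i=\|y_i^0-g\|$.

Agent $i$ starts from $y=y_i^0$ and $W=1$. For $j=J,\dots,0$, it applies Lemma 7 with $(r_j,k_j)$ to the oracle at $y$, and updates
$$y\leftarrow y-\hat a+x,\qquad W\leftarrow Ww.$$
It returns $v_i=y_i^0+W(y-y_i^0)$, having made at most $Cr$ calls.

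Let $\pi_j=\mathbb E[W\delta_y]$ after step $j$. This measure arises from the previous one through the signed kernel of Lemma 7. So it has mass one, and its total variation is at most $\prod_l(1+Cn/k_l)\le C$. One update satisfies
$$\|y_{\rm new}-g\|\le q\|y-g\|+\|\hat a-\nabla\varphi_i(y)\|. \tag{10}$$
Hence $e_j=\int\|y-g\|\,d|\pi_j|$ obeys (8), with $e_{J+1}=d_i$. Since $\mathbb Ev_i=\int y\,d\pi_0$, inequality (9) gives
$$\|\mathbb Ev_i-g\|\le C(\rho_{r,k}+d_in/k). \tag{11}$$

By Lemma 7, step $j$ multiplies $\|W\|_{L^2}$ by at most $e^{3k_j}$. By (10), the new value of $\|W(y-g)\|_{L^2}$ is at most
$$e^{3k_j}\big(\|W(y-g)\|_{L^2}+\rho_{r_j,k_j}\|W\|_{L^2}\big).$$
Also $\sum_j\rho_{r_j,k_j}\le Ck\rho_{r,k}$ and $v_i-g=W(y-g)+(1-W)(y_i^0-g)$. Therefore, for a constant $C_0$ depending only on $\kappa$,
$$\|v_i-g\|_{L^2}\le e^{C_0k}(\rho_{r,k}+d_i). \tag{12}$$

**Step 3: descent over the network.** Set $k=\lfloor\min\{r,\ln m\}/(2C_0+2)\rfloor$. If $k<10n$, then $s\le C$ and we output $x^0$.

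Otherwise start from $x=x^0$. For $j=J,\dots,0$, each agent runs Step 2 at $x$, with parameters $(r_j,k_j)$ and fresh samples. The network then updates $x\leftarrow x-\frac1{\kappa m}\sum_iv_i$.

Given the past, the $v_i$ are independent. Moreover, $e^{C_0k}/\sqrt m\le e^{-k}\le n/k_j$. By (11) and (12), the conditional $L^2$ distance of their mean from $\nabla f(x)$ is at most
$$C\big(\rho_{r_j,k_j}+\bar d\,n/k_j\big),\qquad\bar d^{\,2}=\frac1m\sum_id_i^2 .$$

Now let $e_j=\|x-x^*\|_{L^2}$ after step $j$. By (7), $\|\bar d\|_{L^2}\le C\sigma/\sqrt r+\kappa e_{j+1}$. Also $(\sigma/\sqrt r)\,n/k_j\le\vartheta^{-j}\rho_{r,k}$. Thus (8) holds, and (9) gives $e_0\le C\rho_{r,k}\le C\rho$.

Each agent makes at most $Cr$ calls, and there are $O(\kappa\ln(2r))$ averagings. ∎

### D. Proof of Theorem 5

Rescale so that $M=\mu=R=1$. By (5), $r^{-3/2}\le\sigma\le1$. Let $\Pi$ be the projection onto the unit ball.

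Strong convexity gives $\langle g,x\rangle\ge\|x\|^2-\|x\|$ for $g\in\partial f_i(x)$. Thus $f_i(\Pi x)\le f_i(x)$, and the minimizers of $f$ and of each $f_i$ lie in the unit ball. Each $f_i$ is $2$-Lipschitz there. Hence, for all $u,x_1,\dots,x_m$,
$$f(\Pi u)\le\frac1m\sum_i\big(f_i(x_i)+2\|u-x_i\|\big). \tag{13}$$

**Part (a).** Equip $\mathbb R^{mn}$ with the inner product $\frac1m\sum_i\langle\cdot,\cdot\rangle$, and let $P$ subtract the mean block. Put
$$F(\mathbf x)=\frac1m\sum_if_i(x_i),\qquad\psi(\mathbf y)=\frac1m\sum_i\varphi_i([P\mathbf y]_i),\qquad\mathbf x(\mathbf y)=\big(\nabla\varphi_i([P\mathbf y]_i)\big)_i .$$
Then $\psi$ is $1$-smooth, $\psi\ge-f^*$, and
$$\nabla\psi(\mathbf y)=P\mathbf x(\mathbf y),\qquad\psi(\mathbf y)-\langle\nabla\psi(\mathbf y),\mathbf y\rangle=-F(\mathbf x(\mathbf y)).$$

Run the method of Lemma 10 for $N=\lceil(\sqrt r/\sigma)^{1/2}\rceil\le r$ steps, with batch sizes $\lceil r\alpha_j/A_N\rceil$. This takes at most $2r$ calls per agent, and $A_N$ is of order $\sqrt r/\sigma$.

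Let $\tilde{\mathbf x}$ be the average of the batch means with weights $\alpha_j/A_N$. Let $\bar{\mathbf x}$ be the same average of the exact vectors $\mathbf x(\lambda^j)$. Then $\mathbb E\|\tilde{\mathbf x}-\bar{\mathbf x}\|^2\le\sigma^2/r$.

Take $\lambda=-A_NP\tilde{\mathbf x}$ in Lemma 10. The terms containing $\lambda$ sum to $-\frac12A_N^2\|P\tilde{\mathbf x}\|^2$, and the remaining terms linear in the noise have mean zero. By convexity of $F$,
$$\mathbb E\Big[F(\bar{\mathbf x})-f^*+\frac{A_N}2\|P\tilde{\mathbf x}\|^2\Big]\le\frac{A_N\sigma^2}r.$$

Output $\hat x=\Pi\big(\frac1m\sum_i\tilde x_i\big)$. By (13), $f(\hat x)\le F(\bar{\mathbf x})+2\|P\tilde{\mathbf x}\|+2\|\tilde{\mathbf x}-\bar{\mathbf x}\|$. Using $2u\le A_Nu^2/2+2/A_N$, we obtain
$$\mathbb Ef(\hat x)-f^*\le\frac{A_N\sigma^2}r+\frac2{A_N}+\frac{2\sigma}{\sqrt r}\le\frac{C\sigma}{\sqrt r}.$$

**Part (b).** Algorithm 2 makes at most $6r+n\le7r$ calls per agent. Its parameter $\tau$ is of order $\rho$ and lies in $[r^{-5/2},1]$. Below, $K$ and $\omega_0$ correspond to the noise level $2\sigma$. The numbers $n$, $Y$, $1/h$ and $\omega_0$ are all at most $(2r)^C$.

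*A smooth surrogate.* Define
$$\psi_i(y)=\mathbb E\varphi_i(y+hZ)+\frac\tau2\|y\|^2,\qquad F=\frac1m\sum_i\psi_i^**K.$$
Since $\varphi_i$ is convex and $1$-smooth, we have $\tau I\preceq\nabla^2\psi_i\preceq2I$ and
$$\varphi_i(y)\le\psi_i(y)\le\varphi_i(y)+\frac{\tau^2}2+\frac\tau2\|y\|^2 .$$
Thus $F$ is $\frac12$-strongly convex and $\frac1\tau$-smooth, and $\psi_i^*\le f_i$.

For $\|x\|\le1$, testing the maximum that defines $\psi_i^*(x)$ at a subgradient of $f_i$ at $x$ gives $\psi_i^*(x)\ge f_i(x)-3\tau$. By Jensen's inequality, $F\ge f-3\tau$ on the unit ball. In the other direction, for $\|x\|\le1$,
$$F(x)\le f(x)+\int(2+\|u\|)\|u\|K(u)\,du\le f(x)+C\tau.$$
It therefore suffices to minimize $F$ on the unit ball to accuracy $C\tau$.

*Bias of $G$.* Condition on $y_i=y$. The vector $X$ in step 2 has mean $\nabla\psi_i(y)$. By the Gaussian Poincaré inequality, its covariance is at most $(\sigma^2/n+h^2)I\preceq2\sigma^2I/n$. So Lemma 6 applies.

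Gaussian integration by parts shows that the columns in step 3 are unbiased for the columns of $\nabla^2\psi_i(y)$. They are independent, so $\mathbb E[J_i\mid y]=\det\nabla^2\psi_i(y)$. Also, $J_i$ and $\widetilde K_i$ are conditionally independent.

By Lemma 6, $\mathbb EG_i(x)$ is therefore within $(2r)^{Cn}e^{-k}$ of the integral (6) for $\psi_i$, restricted to $[-Y,Y]^n$.

To bound the omitted part, note that $\|\nabla\varphi_i(y)\|\le1+\|y\|$. Hence $\|\nabla\psi_i(0)\|\le2$ and $\|\nabla\psi_i^*(a)\|\le(2+\|a\|)/\tau$. For $\|x\|\le3$, the omitted part has norm at most
$$\frac1Y\int\|\nabla\psi_i^*(a)\|^2K(x-a)\,da\le\frac C{Y\tau^2}=C\tau.$$

*Fluctuation of $G$.* Hadamard's inequality and independence of the columns give $\mathbb E[J_i^2\mid y_i]\le(2r)^{Cn}$. Let $E_i$ be agent $i$'s function from Algorithm 1, and put $V_i(\omega)=(2Y)^nJ_iE_i(\omega)y_i$. These vectors are independent across agents, and $\|V_i(\omega)\|_{L^2}\le(2r)^{Cn}e^k$ on the support of $\widehat K$. Moreover,
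$$\sup_x\|G(x)-\mathbb EG(x)\|\le(2\pi)^{-n}\int|\widehat K(\omega)|\,\Big\|\frac1m\sum_i\big(V_i(\omega)-\mathbb EV_i(\omega)\big)\Big\|\,d\omega.$$
By Minkowski's inequality, the right side has $L^2$ norm at most $(2r)^{Cn}e^k/\sqrt m\le(2r)^{Cn}e^{-k}$.

*Conclusion.* If $C_1$ is large enough, then $(2r)^{Cn}e^{-k}\le r^{-5/2}\le\tau$. Hence
$$\delta:=\sup_{\|x\|\le3}\|G(x)-\nabla F(x)\|\qquad\text{satisfies}\qquad\mathbb E\delta^2\le C\tau^2 .$$
The accelerated method evaluates $G$ only in the ball of radius $3$, and its initial gap is at most $C$. Applying Lemma 9 to each realization bounds the expected final gap by $C\tau+64\,\mathbb E\delta^2/\tau\le C\tau$. Each step takes one averaging. Undoing the rescaling completes the proof. ∎

### E. Proof of Proposition 8

Put $d=\lfloor n/2\rfloor$ and label $2d$ of the points by $\pm1,\dots,\pm d$. For $a\in[-1,1]^d$, let $q_a(\pm j)=(1\pm a_j)/(2d)$.

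For this cost, $\mathcal W(p,q)=\frac12\|p-q\|_1$. Given any $p$, set $x_j=d\,(p(j)-p(-j))$. Then $\mathcal W(p,q_a)\ge\|x-a\|_1/(2d)$, with equality when $p=q_x$.

Take $k=\lceil\log_2(10mn)\rceil$ and $A=\min\{1,\sqrt{dk/(8er)}\}$. Apply Lemma 2 with $b=k$ and $\eta=10^{-4}$ to obtain $t,\nu_0,\nu_1$. Draw a uniform bit $H$. For each triple of agents, independently draw $a\sim\nu_H^{\otimes d}$ and assign the distributions $q_a$, $q_{-a}$ and $q_{t\mathbf 1}$.

**The bit is hidden.** The informative data of a triple amount to $2r$ draws from $q_a$. Condition on their absolute values, whose law does not depend on $a$. Let $N_j$ count the draws in $\{\pm j\}$.

The signs in different coordinates are then independent. Apply Lemma 3 in dimension one to each coordinate. Jensen's inequality and $\mathbb E\binom{N_j}l=\binom{2r}ld^{-l}$ bound the total variation distance for one triple by
$$d\Big(\sum_{l>k}\binom{2r}l\Big(\frac{A^2}d\Big)^l\Big)^{1/2}\le d\,2^{-k}.$$
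Over all triples it is at most $1/20$. So every test for $H$ errs with probability at least $0.475$.

**A good barycenter reveals the bit.** The objective at $p$ is at least the average over triples of
$$\frac1{6d}\sum_{j=1}^d\big(2\max\{|a_j|,|x_j|\}+|x_j-t|\big),$$
with equality when $p=q_x$. Let $\phi_H$ be this function of $x$ with every $|a_j|$ replaced by $Ht$. By Lemma 2 and Markov's inequality, with probability at least $0.9$ the replacement changes the function uniformly by at most $10\eta t/3$.

The minimizers of $\phi_0$ and $\phi_1$ are $0$ and $t\mathbf 1$, and
$$\phi_0(x)-\min\phi_0\ge\frac{\|x\|_1}{6d},\qquad\phi_1(x)-\min\phi_1\ge\frac{\|x-t\mathbf 1\|_1}{6d}.$$
These two gaps sum to at least $t/6$. Guess the value of $H$ whose gap at the algorithm's output is smaller. If the guess is wrong, the gap of $\phi_H$ is at least $t/12$.

Thus, with probability at least $0.375$, the objective error is at least $t/12-20\eta t/3\ge t/13$. The same probability bound holds for some fixed instance. Substituting $t=\eta A/(10k)$ gives the claim. ∎
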